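# The Exact Rate of Near-Minimaxity of the Shiryaev–Roberts–Pollak Change-Point Detection Procedure

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a change in the drift of Brownian motion, Polunchenko proved that the delay of the Shiryaev–Roberts–Pollak procedure with mean time $T$ to false alarm exceeds Pollak's minimax value by $O(T^{-1/2})$. We determine the true size of this excess for every change between two Lévy processes, or two i.i.d. sequences, with locally equivalent laws and Kullback–Leibler number $I\in(0,\infty)$. The excess has exact order $(\log T)/T$, and in the nonlattice case it is asymptotic to $(\log T)/(I^2T)$. For Brownian motion we find it to within $O(1/T)$, and we show that the procedure is not minimax for any $T>0$.

## 1. Introduction, problem formulation and main results

A process $X$ is monitored as it evolves, and its law changes at an unknown nonrandom time $\theta\in[0,\infty]$. The basic example is
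$$dX_t=\mu\mathbf 1_{\{t>\theta\}}\,dt+dB_t,\tag{1.1}$$
where $B$ is standard Brownian motion and $\mu\ne0$ is known. More generally, we let $X$ have independent increments, which are those of one Lévy process up to $\theta$ and those of another afterwards. We also allow discrete time, where the observations are independent, with one distribution up to and including $\theta$ and another afterwards. In discrete time all times are integers and $\int_s^t$ is the sum over $[s,t)$. Put $\iota=1$ in discrete time and $\iota=0$ in continuous time.

Let $\mathbb P_\theta$ be the law of the observations when the change-point is $\theta$. We assume that $\mathbb P_0$ and $\mathbb P_\infty$ are equivalent on the history $\mathcal F_t$ for each $t$. The log-likelihood ratio $S_t=\log(d\mathbb P_0/d\mathbb P_\infty)|_{\mathcal F_t}$ is then a Lévy process, or a random walk, under both laws. Our only other assumption is
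$$0<I:=\mathbb E_0S_1<\infty.\tag{1.2}$$
The model is *nonlattice* if there is no $d>0$ such that $S$ lives on $d\mathbb Z$. Model (1.1) is nonlattice, with $I=\mu^2/2$.

A *procedure* is a stopping time $\tau$, possibly depending on an independent randomization. Its average run length (ARL) to false alarm is $\mathbb E_\infty\tau$. Pollak's [13] risk and the minimax value are
$$C(\tau,\theta)=\mathbb E_\theta(\tau-\theta\mid\tau>\theta),\qquad C(\tau)=\sup_\theta C(\tau,\theta),\qquad \overline C(T)=\inf_{\mathbb E_\infty\tau=T}C(\tau).$$
The supremum is over $\theta$ with $\mathbb P_\infty(\tau>\theta)>0$. In continuous time, conditioning on $\tau\ge\theta$ as in [16] gives the same supremum. We write $C(T)$ for the infimum over nonrandomized procedures. The function $\overline C$ is nondecreasing, because cutting a procedure off at an independent exponential or geometric time lowers its ARL and increases no conditional delay.

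The Shiryaev–Roberts statistic with headstart $x\ge0$, and its alarm time, are
$$\psi_t^x=e^{S_t}(x+W_t),\qquad W_t=\int_0^te^{-S_s}\,ds,\qquad \tau_A^x=\inf\{t\ge0:\psi_t^x\ge A\}.$$
Let $Z$ be independent of the observations, with law $Q$ on $[0,A)$, and put $\psi^*=\psi^Z$ and $\tau^*=\tau_A^Z$. We call $\tau^*$ a *Shiryaev–Roberts–Pollak (SRP) procedure* if $Q$ is quasi-stationary:
$$\mathbb P_\infty(\psi_t^*\in\cdot\,,\ \tau^*>t)=\bar F(t)\,Q(\cdot)\quad\text{for all }t,\qquad\text{where }\bar F(t)=\mathbb P_\infty(\tau^*>t).$$
If its ARL is $T$, then $\bar F(t)=e^{-t/T}$, or $(1-1/T)^t$ in discrete time. The delay $C(\tau^*,\theta)$ does not depend on $\theta$, and we denote it by $c_T$.

In discrete time, Pollak [13] proved that $c_T-\overline C(T)\to0$; see also [21]. For model (1.1), Burnaev, Feinberg and Shiryaev [3] showed that this excess is bounded. Polunchenko [16] improved their result to
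$$c_T-\overline C(T)=O(T^{-1/2}),\tag{1.3}$$
and noted that the estimate is conservative. Sharper bounds on the Brownian quasi-stationary distribution were later obtained in [10, 1], and [1] applies them to $c_T$.

Less is known in the opposite direction. Moustakides, Polunchenko and Tartakovsky [11] found numerically that a suitable deterministic headstart beats the SRP procedure at every change-point. Polunchenko and Tartakovsky [18] proved that the SRP procedure is not minimax in one discrete-time model, over a bounded range of $T$. Recently, Tajer [20] characterized $\overline C(T)$ for i.i.d. observations through an infinite-dimensional linear program. We know of no published lower bound on the excess as $T\to\infty$.

To state our results, put
$$\sigma_a=\inf\{t\ge0:S_t>a\},\qquad U(a)=\mathbb E_0\sigma_a,\qquad h=\int_0^\infty e^{-a}U(a)\,da\in(0,\infty).$$
In model (1.1), $h=2/\mu^2$.

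**Theorem 1.1.** *Assume (1.2), in continuous or discrete time.*

*(i) For every sufficiently large $T$ there is an SRP procedure with ARL $T$.*

*(ii) Every SRP procedure with ARL $T$ and $c_T<T$ satisfies*
$$c_T-\overline C(T)\le\frac{h\,c_T}{T-c_T}.$$

*(iii) For any choice of the procedures in (i), and all large $T$, the excess $c_T-\overline C(T)$ lies between two positive constant multiples of $(\log T)/T$. In the nonlattice case,*
$$c_T-\overline C(T)\sim\frac{\log T}{I^2\,T}\qquad\text{as }T\to\infty.$$

*(iv) For every $\varepsilon>0$ and all large $T$,*
$$\overline C\Big(T+(1-\varepsilon)\frac{\log T}{I}\Big)<c_T<\overline C\Big(T+(1+\varepsilon)\frac{\log T}{I}\Big).$$

Part (iii) replaces (1.3) by the exact rate. It also shows that, in every one of these models, the SRP procedure fails to be minimax for all large $T$. By (iv), the procedure wastes an amount of ARL asymptotically equal to one detection delay.

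The cause is that the quasi-stationary headstart is occasionally very large. Such headstarts account for almost all false alarms before time $I^{-1}\log T$, and we show that these alarms can be discarded at a negligible cost in delay.

For Brownian motion more is true.

**Theorem 1.2.** *In model (1.1), take the SRP procedure with any threshold $A>0$, and let $T$ be its ARL. There is an explicit $r_A<\min\{12/\mu^2,\,A-T\}$ such that*
$$C(\tau_A^r,\theta)\le c_T\qquad\text{for all }\theta\ge0\text{ and all }r\in[r_A,A).\tag{1.4}$$
*The nonrandomized procedure $\tau_A^{r_A}$ has ARL greater than $T$, and $\overline C(T)<c_T$. Moreover,*
$$c_T-\overline C(T)=\frac{4}{\mu^4T}\big(\log(\mu^2T)+O(1)\big)\qquad\text{as }\mu^2T\to\infty,\tag{1.5}$$
*and (1.5) also holds with $C(T)$ in place of $\overline C(T)$.*

Inequality (1.4) proves, for Brownian motion and every threshold, the domination observed numerically in discrete time in [11].

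## 2. Summary of the prior results used

The known facts we need fall into three groups.

The first group concerns the Shiryaev–Roberts statistic; cf. [6, 11, 15]. It is increasing in $x$, and after any time $s$ it dominates the statistic restarted from zero at $s$. Also, $\psi_t^x-t$ is a $\mathbb P_\infty$-martingale. Hence $\{\psi_n^0\ge A\}$ has positive probability when $n>A$. Restarting at multiples of $n$ shows that $\tau_A^x$ has a geometrically bounded tail under every $\mathbb P_\theta$.

The generalized Bayes risk of a procedure satisfies
$$J(\tau):=\int_0^\infty\mathbb E_\theta(\tau-\theta)^+\,d\theta\le C(\tau)\,\mathbb E_\infty\tau,\tag{2.1}$$
with equality for $\tau^*$. Since $d\mathbb P_\theta/d\mathbb P_\infty=e^{S_t-S_{t\wedge\theta}}$ on $\mathcal F_t$, Fubini's theorem gives
$$\mathbb E_\infty\int_0^\tau(\psi_t^x+\iota)\,dt=x\,\mathbb E_0\tau+J(\tau).\tag{2.2}$$
In the same way, for $Y\ge0$ determined by $Z$ and the observations up to $\tau^*$,
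$$\mathbb E_\infty[\psi^*_{\tau^*}Y]=\mathbb E_0[ZY]+\int_0^\infty\mathbb E_\theta[Y;\ \tau^*>\theta]\,d\theta.\tag{2.3}$$

We also use the basic theorem of optimal stopping [12, 19]. Let an adapted reward process be continuous, or indexed by discrete time. Suppose that its absolute value has an integrable maximum on bounded intervals, that its overall supremum is integrable, and that it tends to $-\infty$. Then the first time it meets its Snell envelope is finite and optimal.

The second group is renewal theory under $\mathbb P_0$; see [7] for random walks and [2, 5] for Lévy processes. We have $S_t/t\to I$ almost surely, so $W_\infty<\infty$. Also $\sigma_a/a\to1/I$ almost surely and in $L^1$. The overshoots $\chi_a=S_{\sigma_a}-a$ are tight as $a\to\infty$, and they converge in law in the nonlattice case.

Put $L=I^{-1}\log A$. It follows that, as $A\to\infty$,
$$\tau_A^0/L\to1\quad\text{and}\quad\tau_A^{A^\alpha}/L\to1-\alpha\quad\text{in }L^1(\mathbb P_0),\qquad0<\alpha<1.\tag{2.4}$$
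Indeed, almost sure convergence follows from $\log\psi_t^x=S_t+\log(x+W_t)$. Uniform integrability holds because both times are at most $\tau_1^0$ plus a copy of $\sigma_{\log A}$.

The third group concerns model (1.1). Multiplying time and $\psi$ by $\mu^2/2$ reduces it to $\mu^2=2$. The $\mathbb P_\infty$-generator of $\psi$ is then $\mathcal L=x^2\partial_x^2+\partial_x$. Put
$$g(x)=\int_0^\infty\frac{xe^{-u}}{1+xu}\,du,\qquad B(T)=g(T)-1+\frac1T\int_0^Tg(x)\,\frac{dx}x.$$
Thus $g(x)=e^{1/x}\mathrm E_1(1/x)\le\log(1+x)$, $g'(x)=1/x-g(x)/x^2$, and $g(x)=\log x+O(1)$ as $x\to\infty$. From [3, 6], as collected in [16, Section 2],
$$\mathbb E_\infty\tau_A^x=A-x,\qquad\mathbb E_0\tau_A^x=g(A)-g(x),\qquad B(T)\le\overline C(T)\le C(T).\tag{2.5}$$

For each $A>0$, the quasi-stationary distribution has a smooth positive density $q$ on $(0,A)$. It satisfies $q(A)=0$ and $-A^2q'(A)=\lambda:=1/T$; see [17]. By [16, Lemma 3.1],
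$$c_T=g(A)-1+\lambda\int_0^Ag(x)\,Q([0,x])\,\frac{dx}x.\tag{2.6}$$

Finally, the semigroup $P_t^A$ of the diffusion killed at $A$ has a totally positive density [9]. It is therefore variation diminishing [8, Chapter 5]. This means that if a finite signed measure $\nu$ has $j$ sign changes, then the density of $\nu P_t^A$ has at most $j$. If it has exactly $j$, the signs occur in the same order.

## 3. Proof of the exact rate of near-minimaxity

Fix an SRP procedure with threshold $A$ and ARL $T$, and write
$$c=c_T,\quad m=\mathbb EZ,\quad\Psi=\psi^*_{\tau^*},\quad D(x)=\mathbb E_0\tau_A^x,\quad v=\int_0^AD(x)\,dx,\quad p=\mathbb E_0[Z/\Psi].$$
The function $D$ is nonincreasing and vanishes on $[A,\infty)$, and $c=\mathbb ED(Z)$.

We first compare $\tau^*$ with an arbitrary procedure. The argument starts from the generalized Bayes optimality of $\tau_A^x$ [6, 15, 18], which we rederive in the form needed here.

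**Lemma 3.1.** *Every procedure $\tau$ with ARL $T'\in(0,\infty)$ satisfies*
$$C(\tau)\ge c+v\Big(\frac{1-p}{T}-\frac1{T'}\Big).\tag{3.1}$$

*Proof.* For $k,x\ge0$ put
$$V_k(x)=\sup_\tau\mathbb E_\infty\int_0^\tau(k-\psi_t^x)\,dt.$$
Choose an integer $n$ with $\mathbb E_\infty\int_0^n(k-\psi_t^0)\,dt<0$, and restart the statistic at multiples of $n$. The reward at a time in $[jn,(j+1)n)$ is then at most $kn$ plus the $j$th position of a random walk whose steps have negative mean and are bounded above. So the reward has an integrable supremum and tends to $-\infty$. By the optimal stopping theorem, the first entrance of $\psi^x$ into $\{V_k=0\}$ is finite and optimal.

The function $V_k(x)$ is finite, nonnegative, jointly convex, and nonincreasing in $x$. It is positive for $x<k$, and $V_0\equiv0$. Hence $\{V_k=0\}=[A(k),\infty)$, where $A(\cdot)$ is finite and convex, $A(0)=0$ and $A(k)\ge k$. Such a function takes every positive value.

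Choose $k$ with $A(k)=A$, and put $V=V_k$ and $\kappa=k+\iota$. By (2.2),
$$\kappa\,\mathbb E_\infty\tau-J(\tau)-x\,\mathbb E_0\tau\le V(x),\quad\text{with equality for }\tau=\tau_A^x.\tag{3.2}$$
So $-D(x)$ is a subgradient of $V$ at $x$, and $V(x)=\int_x^AD(y)\,dy$ on $[0,A]$.

Taking $x=0$ in (3.2) and using (2.1) gives $C(\tau)\ge\kappa-v/T'$. Averaging the equality in (3.2) over $x\sim Q$ gives
$$(\kappa-c)T=v-\mathbb E\int_0^Z\big(D(y)-D(Z)\big)\,dy.$$
It remains to bound the last expectation by $vp$.

Let $0<y<z<A$, and let $\Psi_z\ge A$ be the value of $\psi^z$ at $\tau_A^z$. Since $(y/z)\psi^z\le\psi^y\le\psi^z$, the strong Markov property at $\tau_A^z$ gives $D(y)-D(z)\le\mathbb E_0D(y\Psi_z/z)$. Integrating over $y$ yields
$$\int_0^z\big(D(y)-D(z)\big)\,dy\le v\,\mathbb E_0[z/\Psi_z].$$
Now average over $z\sim Q$. $\square$

Since $\psi_t^x\ge xe^{S_t}$, we have $D(x)\le U(\log(A/x))$. Therefore
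$$zD(z)\le v\le hA,\qquad\text{and clearly}\quad p\le m/A.\tag{3.3}$$
Next, apply (2.2) to $\tau^*$, and apply (2.3) with $Y=1$ and with $Y=1/\Psi$. By quasi-stationarity these give
$$(m+\iota)T=\mathbb E[ZD(Z)]+cT,\qquad A\le m+T,\qquad1=p+T\,\mathbb E_0[1/\Psi].\tag{3.4}$$

*Proof of Theorem 1.1(ii).* By (3.1) with $T'=T$, and by (3.3), $c-\overline C(T)\le hm/T$. Since $D$ is nonincreasing, $\mathbb E[ZD(Z)]\le mc$. So (3.4) gives $m(T-c)\le cT$, that is, $m/T\le c/(T-c)$. $\square$

We now evaluate the quantities in (3.1) for large $T$. For nonlattice random walks, the limit of $A/T$ found below is known [14, 21]. The idea of obtaining it by a change of measure is due to Yakir [22].

**Lemma 3.2.** *As $T\to\infty$:*

*(a) $A\to\infty$, $m=O(L)$, and $\tau^*/L\to1$ in $L^1(\mathbb P_0)$. In particular, $c\sim L$.*

*(b) The ratios $A/T$ and $\beta_T:=v/T$ are bounded away from $0$ and $\infty$. In the nonlattice case, $\beta_T\to1/I$.*

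*(c) $p\le(1+o(1))L/T$.*

*Proof.* (a) We have $T\le\mathbb E_\infty\tau_A^0$, and this bound is finite and nondecreasing in $A$. So $A\to\infty$.

By (2.4), $c\le D(0)\sim L$. By (3.3) and (3.4), $m\le c+hA/T=o(A)$. Hence $T\ge A-m=(1-o(1))A$, and the same bound now gives $m=O(L)$. Markov's inequality gives $\mathbb P(Z>A^\alpha)\to0$ for every $\alpha>0$. The convergence of $\tau^*/L$ then follows from (2.4) and $\tau^*\le\tau_A^0$.

(b) Since $p\le m/A\to0$, (3.4) gives $A/T\sim\mathbb E_0[A/\Psi]$.

Fix $\varepsilon>0$, and put $s=\lfloor L/2\rfloor$ and $a=\log(A/\psi_s^*)$. Primes will mark quantities built from the increments after time $s$. These are independent of $a$, and
$$\log(\psi^*_{s+t}/A)=S_t'-a+\log(1+W_t'/\psi_s^*).$$
With $\mathbb P_0$-probability tending to one, $\tau^*>s$, $A^{1/3}\le\psi_s^*\le A^{2/3}$, and the last logarithm lies in $[0,\varepsilon)$ for all $t$. On this event $\sigma'_{a-\varepsilon}\le\tau^*-s\le\sigma'_a$. A process is at its running maximum at a first passage time, so
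$$\chi'_{a-\varepsilon}-\varepsilon\le\log(\Psi/A)\le\chi'_a+\varepsilon.$$

Put $\zeta(a)=\mathbb E_0e^{-\chi_a}$. Since $\varepsilon$ is arbitrary, all limit points of $A/T$ lie between $\liminf_{a\to\infty}\zeta(a)$ and $\limsup_{a\to\infty}\zeta(a)$. By tightness, both belong to $(0,1]$.

Next, for $0<u<1$, we have $\tau_A^{Au}\ge\sigma_{\log(1/u)-\varepsilon}$ as soon as $W_\infty<\varepsilon Au$. Fatou's lemma gives
$$\liminf\frac vA=\liminf\int_0^1D(Au)\,du\ge\int_0^1U\big(\log(1/u)-\varepsilon\big)\,du=e^{-\varepsilon}h.$$
Together with (3.3), this shows that $v\sim hA$.

In the nonlattice case $\zeta(a)$ has a limit $\zeta$, so $\beta_T\to h\zeta$. For $a,b\ge0$, the strong Markov property gives $U(a+b)-U(a)=\mathbb E_0U(b-\chi_a)$, where $U$ vanishes on the negative half-line. Hence
$$\int_0^\infty e^{-b}\big(U(a+b)-U(a)\big)\,db=h\,\zeta(a).$$
Average over $a\in[0,n]$ and let $n\to\infty$. Since $U(a)\sim a/I$, the average of $U(a+b)-U(a)$ tends to $b/I$, and it is bounded by a constant times $b(1+b)$. Therefore $h\zeta=1/I$.

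(c) Put $t=(1+\varepsilon)L$. By (2.3) with $Y=\mathbf 1_{\{\tau^*\le t\}}/\Psi$,
$$\mathbb E_0[Z/\Psi;\ \tau^*\le t]\le\mathbb P_\infty(\tau^*\le t)\le t/T.$$
Also, $\mathbb E_0[Z/\Psi;\ \tau^*>t]\le(m/A)\,\mathbb P_0(\tau_A^0>t)$. This is $o(L/T)$ by (a), (b) and (2.4). $\square$

A lower bound on the excess requires a procedure that does better than $\tau^*$. The next lemma constructs one.

**Lemma 3.3.** *Fix $\delta\in(0,1/4)$. As $T\to\infty$, there are procedures $\tau$ with finite ARL such that*
$$\mathbb E_\infty\tau\ge T+(1-4\delta-o(1))L,\qquad C(\tau)\le c+O(L^2T^{-1-\delta}).$$

*Proof.* Put
$$t_1=\lfloor(1-4\delta)L\rfloor,\quad t_2=\lceil2L\rceil,\quad z_0=A^{3\delta},\quad b=A^{1-\delta},\quad w=A^{-2\delta}.$$
For any procedure $\tau$, define $G(\tau,\theta)=\mathbb E_\theta[\tau-\theta-c;\ \tau>\theta]$. This quantity is linear under mixing of procedures, and $G(\tau^*,\cdot)\equiv0$.

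*Step 1: discard the early alarms that follow a large headstart.* Let $H=\{Z>z_0,\ \tau^*\le t_1\}$. Off $H$, put $\tau'=\tau^*$. On $H$, ignore the alarm, start a new SRP procedure at time $\tau^*$ with an independent headstart, and let $\tau'$ be the time of its alarm.

On $H\cap\{\tau^*\le\theta\}$, the second run contributes zero to $G(\tau',\theta)$, since its conditional delay is $c$ for every change-point. On $H\cap\{\tau^*>\theta\}$, it adds $c$ to the mean delay. Thus
$$G(\tau',\theta)=c\,\mathbb P_\theta(H,\ \tau^*>\theta)\le\frac{cm}{z_0}\,\mathbf 1_{\{\theta<t_1\}}.\tag{3.5}$$

We also have $\mathbb E_\infty\tau'=T+T\,\mathbb P_\infty(H)$. By (2.3), quasi-stationarity, (2.4) and Lemma 3.2(a),
$$A\,\mathbb P_\infty(Z\le z_0,\ \tau^*\le t_1)\le m\,\mathbb P_0(\tau_A^{z_0}\le t_1)+t_1\,\mathbb P_0(\tau^*\le t_1)=o(L).$$
Since $\mathbb P_\infty(\tau^*\le t_1)\sim t_1/T$ and $T=O(A)$, it follows that
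$$\mathbb E_\infty\tau'=T+(1-4\delta+o(1))L.\tag{3.6}$$

*Step 2: build a procedure that detects early changes faster.* Put $\eta=\tau_b^0$ if $\tau_b^0\le t_2$, and $\eta=\infty$ otherwise. Let $\tau''=\tau^*\wedge\eta$. Doob's inequality gives $\mathbb P_\infty(\eta<\infty)\le t_2/b$.

For large $T$ we have $Q([0,b])\ge1/2$ and $\bar F(t_2)\ge2/3$. Monotonicity in the headstart then gives $\mathbb P_\infty(\tau_A^x>t)\le2\bar F(t)$ for all $x\ge b$ and all $t$. On $\{\eta\le\theta\}$ we have $\psi^*_\eta\ge b$ and $\bar F(\theta-\eta)\le\bar F(\theta)/\bar F(t_2)$. The strong Markov property therefore gives
$$\mathbb P_\infty(\eta\le\theta<\tau^*)\le\frac{3t_2}b\,\bar F(\theta)\qquad\text{for all }\theta.$$
Integrating over $\theta$, we obtain
$$\mathbb E_\infty\tau''\ge T(1-3t_2/b).\tag{3.7}$$
Using $\tau''\le\tau^*$ and $G(\tau^*,\theta)=0$, we also obtain
$$G(\tau'',\theta)\le-\mathbb E_\theta[\tau^*-\theta-c;\ \eta\le\theta<\tau^*]\le\frac{3ct_2}b\,\bar F(\theta).\tag{3.8}$$

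Now let $\theta<t_1$. Let $\hat\tau_b$ and $\hat\tau_A$ be the times that the statistic restarted from zero at $\theta$ takes to reach $b$ and $A$. Under $\mathbb P_\theta$ they are independent of $\{\tau''>\theta\}$, and they have the joint $\mathbb P_0$-law of $\tau_b^0$ and $\tau_A^0$. Since $\theta+L\le t_2$,
$$\tau''-\theta\le\hat\tau_b+\hat\tau_A\mathbf 1_{\{\hat\tau_b>L\}}.$$
By (2.4), the right side has mean $(1-\delta+o(1))L$. Moreover, $c\sim L$ and $\mathbb P_\infty(\tau''>t_1)\to1$. So, for large $T$,
$$G(\tau'',\theta)\le-\delta L/2\qquad\text{for all }\theta<t_1.\tag{3.9}$$

*Step 3: mix the two.* Let $\tau$ equal $\tau''$ with probability $w$ and $\tau'$ otherwise, the choice being independent of everything else.

For $\theta<t_1$ and large $T$, (3.5) and (3.9) give
$$G(\tau,\theta)\le O(L^2A^{-3\delta})-\tfrac12\delta LA^{-2\delta}<0,$$
so $C(\tau,\theta)<c$.

For $\theta\ge t_1$, use (3.5), (3.8) and $\mathbb P_\infty(\tau>\theta)\ge(1-w)\bar F(\theta)$. They give
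$$C(\tau,\theta)-c\le\frac{3wct_2}{(1-w)b}=O(L^2A^{-1-\delta}).$$

Finally, $wTt_2/b=O(LA^{-\delta})$, so (3.6) and (3.7) give the stated bound on the ARL. $\square$

We must still show that the SRP procedure can be calibrated to every large ARL. Fixed point arguments are a standard route to quasi-stationary distributions [4]. The difficulty here is that the law of $S_t$ may have atoms.

*Proof of Theorem 1.1(i).* Work under $\mathbb P_\infty$, and let $P_t$ be the semigroup of $\psi$ without killing. It is monotone and preserves weak convergence.

*Step 1: the stationary law.* At integer times, $x\mapsto\psi_n^x$ is a composition of i.i.d. maps $x\mapsto a_jx+b_j$, with $(a_1,b_1)=(e^{S_1},\psi_1^0)$. We have $\mathbb Ea_1=\mathbb Eb_1=1$, and $\mathbb Ea_1^\alpha<1$ for $0<\alpha<1$. Reversing the order of the maps shows that $(e^{S_n},\psi_n^0)$ has the law of $(e^{S_n},\Pi_n)$, where
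$$\Pi_n=\sum_{j\le n}a_1\cdots a_{j-1}b_j\uparrow\Pi,\qquad\mathbb E\Pi^\alpha<\infty\quad(0<\alpha<1).$$
The law $\pi$ of $\Pi$ is the unique stationary law of $P_1$, and hence it is stationary for every $P_t$.

A classical argument for perpetuities shows that $\pi$ has no atoms. Otherwise its atoms of largest mass form a finite set. Since $\pi\{y\}=\mathbb E\,\pi\{(y-b_1)/a_1\}$, the increasing map $y\mapsto(y-b_1)/a_1$ almost surely sends this set into itself, and so fixes each of its points. Taking expectations in $a_1y+b_1=y$ gives $y+1=y$, a contradiction.

*Step 2: a criterion for the absence of atoms.* Put
$$\Phi(y)=(1+y)^{-1/2}\ \ (y\ge0),\qquad\Phi(y)=0\ \ (y<0),\qquad K_n\Phi(y)=\mathbb E\,\Phi\big((y-\psi_n^0)e^{-S_n}\big).$$
The operators $K_n$ form the semigroup of the inverse maps. Clearly $K_n\Phi(y)=0$ for $y<0$. For $y>0$, splitting on $\{\Pi_n\le y/2\}$ gives
$$K_n\Phi(y)\le(2/y)^{1/2}\,\mathbb Ee^{S_n/2}+(2/y)^{3/4}\,\mathbb E\Pi^{3/4}.$$
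This is at most $\Phi(y)/2$ for all $y\ge y_0$ and $n\ge n_0$, with suitable $y_0$ and $n_0$. Also, for every $\varepsilon>0$,
$$K_n\Phi(y)\le\varepsilon^{-1/2}\,\mathbb Ee^{S_n/2}+\mathbb P(\Pi-\Pi_n>\varepsilon)+\pi([y-\varepsilon,y+\varepsilon]).$$
Since $\pi$ has no atoms, $K_n\Phi\to0$ uniformly.

We can therefore fix $n$ with $K_n\Phi\le\Phi/2$ everywhere. Then $\Phi(x)\,\mathbb P(\psi_{jn}^x=y)\le K_{jn}\Phi(y)\le2^{-j}$.

Let $\mathcal K$ be the set of laws on $[0,\infty)$ that are stochastically dominated by $\pi$. Suppose that $\nu\in\mathcal K$ satisfies $\varrho\nu\le\nu P_n$ as measures, for some $\varrho>1/2$. Then
$$\nu\{y\}\le(2\varrho)^{-j}\,\mathbb E(1+\Pi)^{1/2}\to0\qquad\text{as }j\to\infty,$$
so $\nu$ has no atoms.

*Step 3: a fixed point.* Define $\bar F(t)=e^{-t/T}$, or $(1-1/T)^t$ in discrete time, and let $T$ be so large that $\bar F(n)>1/2$. Take $s=1$ in discrete time and $s=2^{-k}$ in continuous time.

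Map $\nu\in\mathcal K$ to the law with quantile function $u\mapsto R(\bar F(s)u)$, where $R$ is the quantile function of $\nu P_s$. This is a weakly continuous map of the convex compact set $\mathcal K$ into itself. By the Schauder–Tychonoff theorem it has a fixed point $\nu_s$.

We have $\bar F(s)\nu_s\le\nu_sP_s$, and hence $\bar F(n)\nu_s\le\nu_sP_n$. By Step 2, $\nu_s$ has no atoms. Neither has $\nu_sP_s$, because $x\mapsto\psi_s^x$ is injective. So $\bar F(s)\nu_s$ is the restriction of $\nu_sP_s$ to a bounded interval $[0,A_s)$. This completes the proof in discrete time.

*Step 4: continuous time.* Let $m_s$ be the mean of $\nu_s$. Then
$$m_s+s\ge\bar F(s)m_s+(1-\bar F(s))A_s,\qquad m_s\le A_s^{1/2}\,\mathbb E\Pi^{1/2}.$$
Since $s/(1-\bar F(s))\to T$, the thresholds $A_s$ stay bounded as $s\to0$. Along a subsequence, $A_s\to A$ and $\nu_s\to Q\in\mathcal K$. In the limit $\bar F(n)Q\le QP_n$, so $Q$ has no atoms and is carried by $[0,A)$.

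Take $Z_s\sim\nu_s$ and $Z\sim Q$, independent of $S$, with $Z_s\to Z$ almost surely. For dyadic $t$, bounded continuous $\varphi$ and small $s$,
$$\mathbb E\Big[\varphi(\psi_t^{Z_s});\ \max_{js\le t}\psi_{js}^{Z_s}<A_s\Big]=\bar F(t)\int\varphi\,d\nu_s.$$
The maximum converges to $\sup_{u\le t}\psi_u^Z$. This supremum is strictly increasing in $Z$, so it equals $A$ with probability zero. Passing to the limit gives
$$\mathbb E[\varphi(\psi_t^Z);\ \tau_A^Z>t]=\bar F(t)\int\varphi\,dQ.$$
Right-continuity extends this to all $t$. $\square$

*Proof of Theorem 1.1(iii) and (iv).* By Lemma 3.2(b), we may now take $L=I^{-1}\log T$. Lemmas 3.1 and 3.2 give, for each fixed real $a$,
$$c_T-\overline C(T+aL)\le(1-a+o(1))\,\beta_T\,L/T.\tag{3.10}$$
This remains true with $a+o(1)$ in place of $a$ on the left. Lemma 3.3 and the monotonicity of $\overline C$ give, for each $\varepsilon\in(0,1)$,
$$\overline C(T+(1-\varepsilon)L)\le c_T+o(L/T).\tag{3.11}$$

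Put $T_1=T+(a-1+2\varepsilon)L$. By (3.11) at $T_1$ and monotonicity,
$$\overline C(T+aL)\le c_{T_1}+o(L/T).$$
On the other hand, $T+(1-\varepsilon)L=T_1+(2-a-3\varepsilon)L$. So (3.11) at $T$ and (3.10) at $T_1$ give
$$c_T+o(L/T)\ge\overline C(T+(1-\varepsilon)L)\ge c_{T_1}+(1-a-3\varepsilon-o(1))\,\beta_{T_1}L/T.$$
Combining the last two displays,
$$c_T-\overline C(T+aL)\ge(1-a-3\varepsilon-o(1))\,\beta_{T_1}L/T.\tag{3.12}$$

Here $\varepsilon$ can be arbitrarily small. With $a=0$, the bounds (3.10) and (3.12) and Lemma 3.2(b) prove (iii). For (iv), use (3.12) when $a<1$ and (3.10) when $a>1$. $\square$

## 4. Proof of non-minimaxity at every ARL in the Brownian model

In this section $\mu^2=2$; the general case follows by scaling. The headstart $r_A$ will be a generalized mean of $Z$, defined through
$$f(x)=\frac2{\sqrt\pi}\int_0^\infty\big(\sqrt{1+xu}-1\big)u^{-3/2}e^{-u}\,du.$$

**Lemma 4.1.** *The function $f$ is increasing and strictly concave. It satisfies*
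$$\mathcal Lf=1-f/4,\qquad f(x)\ge4\big(\sqrt{1+x/2}-1\big),$$
*and $g\circ f^{-1}$ is increasing and concave.*

*Proof.* Let $\xi_a$ and $\xi_b'$ be independent gamma variables with unit scale and shapes $a,b>0$. Put
$$\phi_{a,b}(x)=\mathbb E(1+x\xi_a)^{-b}=\mathbb Ee^{-x\xi_a\xi_b'}=\phi_{b,a}(x).$$
Then $f'=\phi_{1/2,1/2}$ and $g'=\phi_{1,2}$. So $f'$ is positive and strictly decreasing. Jensen's inequality gives $f'(x)\ge(1+x/2)^{-1/2}$, which integrates to the stated lower bound.

Differentiation under the integral sign shows that $\phi=\phi_{a,b}$ satisfies
$$x^2\phi''+\big(1+(a+b+1)x\big)\phi'+ab\,\phi=\frac b{\Gamma(a)}\int_0^\infty\frac d{du}\big[u^ae^{-u}(1+xu)^{-b-1}\big]\,du=0.$$
For $a=b=1/2$ this says that $(\mathcal Lf+f/4)'=0$. The value of $\mathcal Lf+f/4$ at zero is $1$.

Finally, $-(\log\phi_{a,b})'(x)$ is the mean of $bu/(1+xu)$ under the density proportional to $u^{a-1}e^{-u}(1+xu)^{-b}$. These densities increase with $a$ in the likelihood ratio order, so the mean increases with $a$. By symmetry it also increases with $b$. Hence $g'/f'=\phi_{1,2}/\phi_{1/2,1/2}$ is positive and decreasing. $\square$

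Define
$$r_A=f^{-1}\big(\mathbb Ef(Z)\big).\tag{4.1}$$
By strict concavity and (2.5), $r_A<m=A-T$.

**Lemma 4.2.** *We have $\mathbb Ef(Z)<4$ and $r_A<6$, and (1.4) holds.*

*Proof.* Fix $r\in[r_A,A)$. Let $\nu_t$ be the $\mathbb P_\infty$-law of $\psi_t^r$ given $\tau_A^r>t$, and let $\rho(t)$ be the hazard rate of $\tau_A^r$. Write $\nu(\varphi)=\int\varphi\,d\nu$. By (2.5),
$$C(\tau_A^r,t)=g(A)-\nu_t(g),\qquad c_T=g(A)-Q(g).$$
So (1.4) says that $\nu_t(g)\ge Q(g)$ for all $t$. For $t=0$ this is Jensen's inequality for $g\circ f^{-1}$.

Put $u(t)=f(A)-\nu_t(f)\ge0$ and $u_*=f(A)-Q(f)>0$. Dynkin's formula and $\mathcal Lf=1-f/4$, applied with the initial laws $\delta_r$ and $Q$, give
$$u'=-1+\frac{f(A)-u}4+\rho u,\qquad0=-1+\frac{f(A)-u_*}4+\lambda u_*.\tag{4.2}$$
The second equation shows that $f(r_A)=Q(f)<4\le f(6)$. This proves the first two assertions.

For $t>0$, let $\ell_t=d\nu_t/dQ$. For each $a>0$, the measure $\delta_r-aQ$ has the sign pattern $(-,+,-)$. Also $QP_t^A=e^{-\lambda t}Q$. By the variation diminishing property, $\ell_t$ minus a positive constant never shows the pattern $(+,-,+)$. Therefore
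$$\ell_t(y_2)\ge\min\{\ell_t(y_1),\ell_t(y_3)\}\qquad\text{whenever }y_1<y_2<y_3.\tag{4.3}$$
The densities of $\nu_t$ and $Q$ vanish at $A$, with slopes $-\rho(t)/A^2$ and $-\lambda/A^2$. Hence $\ell_t(A-)=\rho(t)/\lambda$.

Fix $t>0$. There are two cases.

*Case 1: $\rho(s)\ge\lambda$ for some $s\in(0,t]$.* Then $\ell_s(A-)\ge1$. By (4.3), for each $a\le1$ the measure $\nu_s-aQ$ has at most one sign change, from $-$ to $+$. Taking $a=1$ shows that $\nu_s$ stochastically dominates $Q$.

Survival probabilities decrease with the headstart, so
$$a:=e^{\lambda(t-s)}\,\nu_sP_{t-s}^A\big((0,A)\big)\le1.$$
For this value of $a$,
$$(\nu_s-aQ)P_{t-s}^A=ae^{-\lambda(t-s)}(\nu_t-Q).$$
Thus $\nu_t-Q$ has at most one sign change, from $-$ to $+$, and it has total mass zero. So $\nu_t$ stochastically dominates $Q$, and $\nu_t(g)\ge Q(g)$.

*Case 2: $\rho<\lambda$ on $(0,t]$.* By (4.2), $(u-u_*)'\le(\lambda-\tfrac14)(u-u_*)$ on this interval. Since $r\ge r_A$, we have $u(0)\le u_*$. Hence $u(t)\le u_*$, which means that $\nu_t(f)\ge Q(f)$.

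By (4.3), the set $\{\ell_t\ge1\}$ is an interval. It is nondegenerate, because $Q(\ell_t)=1$. Choose $a_0$ and $a_1>0$ so that $a_0+a_1f$ agrees with $g$ at its two endpoints. By the concavity of $g\circ f^{-1}$, the function $g-a_0-a_1f$ is nonnegative on the interval and nonpositive off it. Therefore
$$\nu_t(g)-Q(g)=\int(g-a_0-a_1f)(\ell_t-1)\,dQ+a_1\big(\nu_t(f)-Q(f)\big)\ge0.\qquad\square$$

*Proof of Theorem 1.2.* By (2.5) and Lemma 4.2, the procedure $\tau=\tau_A^{r_A}$ has ARL $A-r_A>T$, and $C(\tau)\le c_T$. Cut it off at an independent exponential time, whose rate $\gamma>0$ is chosen to make the ARL equal to $T$. By Jensen's inequality, the conditional delay of the new procedure at $\theta$ is
$$\mathbb E_\theta\Big[\frac{1-e^{-\gamma(\tau-\theta)}}\gamma\ \Big|\ \tau>\theta\Big]\le\frac{1-e^{-\gamma c_T}}\gamma<c_T.$$
The middle term does not depend on $\theta$, so $\overline C(T)<c_T$.

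It remains to prove (1.5). Since $0\le Q(g)\le g(r_A)\le g(6)$, we have $c_T=\log A+O(1)$. By (3.3), (3.4) and Lemma 3.2(b), $m=c_T+O(1)$. Hence
$$A=T+m=T+\log T+O(1),\qquad\lambda=\frac1A+O\Big(\frac{\log A}{A^2}\Big).$$

By Markov's inequality and Lemma 4.2, $Q((x,A))\le\min\{1,4/f(x)\}$. The lower bound on $f$ in Lemma 4.1 shows that
$$\int_0^\infty g(x)\min\{1,4/f(x)\}\,\frac{dx}x<\infty.$$
Also, $\int_0^Ag(x)\,dx/x=O(\log^2A)$. It follows from (2.6) that the SRP procedure with threshold $A$ has delay
$$B(A)+O(1/A).\tag{4.4}$$

Since $g'(x)=1/x-g(x)/x^2$,
$$B'(x)=\frac1x-\frac1{x^2}\int_0^xg(y)\,\frac{dy}y=\frac1x+O\Big(\frac{\log^2x}{x^2}\Big).$$
Therefore
$$c_T=B(T)+\frac{\log T+O(1)}T.\tag{4.5}$$

On the other hand, the nonrandomized procedure $\tau_{T+6}^{6}$ has ARL exactly $T$. By Lemma 4.2, its risk is at most the SRP delay at threshold $T+6$. So (2.5) and (4.4) give
$$B(T)\le\overline C(T)\le C(T)\le B(T+6)+O(1/T)=B(T)+O(1/T).$$
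Together with (4.5), this proves (1.5) for both $\overline C(T)$ and $C(T)$. $\square$
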